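\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}

\begin{document}

\title{An Elementary Proof of the Rate-Distortion Guarantee for Oversampled Modulo ADCs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A modulo analog-to-digital converter keeps only the low-order bits of each sample and leaves the rest to be inferred by a digital decoder. Ordentlich, Tabak, Hanumolu, Singer and Wornell showed that, for oversampled stationary Gaussian inputs of bounded variance, this architecture operates within an explicit rate backoff of the minimax rate-distortion limit. Their analysis is based on the theory of optimal prediction from the infinite past. This paper proves the same bounds, with the same constants, without that theory. The prediction-error filter is a power of a single polynomial, and its analysis reduces to the inequality $1+x\le e^x$. One pair of finite filters serves all inputs in the class. As in the original work, the quantization noise is independent and uniform, the decoder is initialized with unfolded samples, and distortion is conditioned on correct unwrapping and measured away from the ends of the block. A short direct proof is also given for the least-squares predictor of the original work, for each fixed input spectral density.
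\end{abstract}

\section{Introduction}
\label{sec:intro}

An analog-to-digital converter (ADC) that samples above the Nyquist rate produces redundant data, and should therefore need few bits per sample. The modulo ADC realizes this saving with no analog filtering in the quantizer. It reports the quantized sample modulo $2^R$, and the decoder determines the missing multiple of $2^R$ by predicting the sample from those already recovered. An \emph{overload} occurs when the prediction is off by half the modulus or more.

The central result of Ordentlich \emph{et al.}~\cite[Sec.~III]{othsw} concerns stationary Gaussian inputs of variance at most $\sigma^2$, sampled at $L$ times the Nyquist rate, with an otherwise unknown power spectral density (PSD). It states that a rate of
\begin{align}
R=\frac{1}{2L}\log\frac{\sigma^2}{D}+\delta
\label{eq:main}
\end{align}
bits per sample yields a per-sample overload probability of at most $2\exp\{-\frac32 2^{2\delta}\}$, and a mean squared error (MSE) of essentially $D$ when no overload occurs. The first term in~\eqref{eq:main} is the rate-distortion function of the input with a flat in-band PSD.

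The proof in~\cite{othsw} designs the optimal predictor for that flat PSD and lets its order tend to infinity. It identifies the limit through the Kolmogorov--Szeg\H{o} formula and the whitening property of the infinite-order predictor, and then evaluates the limiting filter on the true input. The exchange of this limit with the spectral integral is not justified there, and the details of conditioning and smoothing are referred to~\cite{oe-dpcm}.

The starting point of the present paper is that the decoder needs neither an optimal predictor nor a white prediction error. It only needs a filter whose magnitude response lies \emph{below} a certain step function, and such a filter can be written down.

\subsection{Our Contributions}

We work throughout in the model of~\cite{othsw}, recalled in Section~\ref{sec:prelim}: the quantization noise is iid, uniform and independent of the input, and the decoder is given its initial unfolded samples.

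\subsubsection{Oversampled Modulo ADC}
Theorem~\ref{thm:main} establishes the overload and conditional distortion bounds behind~\eqref{eq:main}. Take a finite low-pass filter, let $q$ be a multiple of its strictly causal half, and use $(1-q/M)^M$ as the prediction-error filter. The required bound on its response takes three lines (Proposition~\ref{prop:filter}). The remaining tools are Weierstrass' approximation theorem and Chernoff's bound. No spectral factorization or infinite-order predictor appears. The conclusion is also somewhat stronger, since the bounds hold with finite filters whose lengths do not depend on the input spectrum.

\subsubsection{The Flat-Spectrum Predictor}
The variance bound in~\cite[Prop.~4]{othsw} is stated for one particular filter, the least-squares predictor designed for the flat PSD. Theorem~\ref{thm:main} does not need this filter. So that nothing in the original statement is lost, Proposition~\ref{prop:flat} proves that bound as well, for every fixed input PSD in the class and including the passage to the limit.

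\subsubsection{Inputs With Known Statistics}
The other five propositions of~\cite{othsw} treat scalar and vector Gaussian inputs with known covariances. We obtain them in Section~\ref{sec:vector}. For inputs of finite differential entropy rate, the high-resolution limits follow from exchanging two infima, again with no spectral theory.

\subsection{Related Work}

Modulo quantization of correlated samples goes back to Ericson and Ramamoorthy~\cite{er79}. The importance of predicting from the \emph{noisy} past was shown in~\cite{zke08}, and the two-level response that our filter imitates appears for $\Sigma\Delta$ modulation in~\cite{oe-dpcm}. The use of a least favorable spectrum is the standard method of minimax robust prediction~\cite{hosoya,vp84}. Adaptive modulo decoders, which learn the spectrum, are developed in~\cite{blind}.

Explicit unwrapping filters are known for unquantized samples. Bhandari \emph{et al.}~\cite{bkr} use repeated differences, $(1-z)^M$. Romanov and Ordentlich~\cite{ro19} use Chebyshev polynomials to reach every sampling rate above Nyquist's. As explained in~\cite[Sec.~III]{ro19}, both filters amplify out-of-band quantization noise too much at high orders, and the remedy indicated there is the design of~\cite{othsw}. Our filter is also a repeated section, chosen so that this amplification is controlled.

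The analytic ideas we use are classical. Exponentiating the causal half of a log-spectrum is the construction of Szeg\H{o} and Kolmogorov, and smoothing the spectrum first is a standard step in proofs of Szeg\H{o}'s theorem~\cite{gs58}. Our contribution is to observe that a one-sided polynomial version of this step suffices for the entire universal guarantee. In Section~\ref{sec:flat}, the passage from an $O(p^{-1/2})$ mean-square estimate to a uniform bound is a device from the theory of orthogonal polynomials; see Geronimus~\cite{ger61}. Much finer asymptotics for weights with jumps are available through Riemann--Hilbert analysis~\cite{dik}, which we do not need. Lemma~\ref{lem:tail} is the tail bound of~\cite{fsk13,oe15} with one factor retained, and the vector decoder is that of~\cite{othsw,oe-if}.

\subsection{Organization}

Section~\ref{sec:prelim} describes the converter and the decoder. Section~\ref{sec:over} proves the main theorem, using only Section~\ref{sec:prelim}. Section~\ref{sec:flat} treats the flat-spectrum predictor, Section~\ref{sec:vector} treats inputs with known statistics, and Section~\ref{sec:conc} concludes.

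\section{Preliminaries on Ideal Modulo ADC}
\label{sec:prelim}

We write $\log$ for the base-$2$ logarithm and $\ln$ for the natural one. Fix a gain $\alpha>0$ and a rate $R$ with $2^R$ a positive integer. The converter maps a real zero-mean stationary input $\{X_n\}$ to
\begin{align*}
Y_n=[\alpha X_n+Z_n]\bmod 2^R,
\end{align*}
where the $Z_n$ are iid, uniform on $(-1,0]$ and independent of the input. Subtractive dithering makes this model exact~\cite{gs93}. It is convenient to center the noise and scale it to unit variance. Let
\begin{align*}
\tilde Z_n&=\sqrt{12}\,(Z_n+\tfrac12),\\
U_n&=\sqrt{12}\,\alpha X_n+\tilde Z_n,\qquad \Delta=\sqrt{12}\cdot 2^R .
\end{align*}
Then $\sqrt{12}\,(Y_n+\frac12)$ is congruent to $U_n$ modulo $\Delta$.

An \emph{error filter} is a real polynomial $A(z)=\sum_{i=0}^p a_iz^i$ with $a_0=1$. Its output is
\begin{align*}
E_n=\sum_{i=0}^p a_iU_{n-i}.
\end{align*}
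In the notation of~\cite{othsw}, the predictor taps are $h_i=-a_i$, and $\E E_n^2=12\sigma_p^2$. The decoder of~\cite{othsw} can be stated as follows.

\textbf{\textit{Inputs}}: $Y_1,\ldots,Y_N$, the filter $A$, and the initial values $\hat U_n=U_n$ for $1-p\le n\le 0$.

\textbf{\textit{Outputs}}: Estimates $\hat U_1,\ldots,\hat U_N$.

\textbf{\textit{Algorithm}}: For $n=1,\ldots,N$, let $\hat U_n$ be the unique element of $\sqrt{12}\,(Y_n+\frac12)+\Delta\mathbb{Z}$ for which
\begin{align*}
\sum_{i=0}^p a_i\hat U_{n-i}\in\left[-\frac\Delta2,\frac\Delta2\right).
\end{align*}

If the preceding $p$ estimates are correct and $|E_n|<\Delta/2$, then $U_n$ meets this requirement, so $\hat U_n=U_n$. Let $\mathcal C$ be the event that all $N$ estimates are correct. Induction on $n$ and the union bound give
\begin{align}
\Pr(\mathcal C)\ge 1-\sum_{n=1}^N\Pr(|E_n|\ge\Delta/2).
\label{eq:union}
\end{align}
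Since $E_n$ is formed from the true samples, no conditioning on earlier decisions is involved.

\begin{lemma}
\label{lem:tail}
Let $\rho(x)=e^{-x^2/2}\,\E e^{x\tilde Z_1}$. Then $0<\rho(x)<1$ for $x\neq0$. Moreover, let $W$ be the sum of a finite combination $\sum_i b_i\tilde Z_i$ and an independent zero-mean Gaussian variable, and let $v=\E W^2$. For all $\lambda,t>0$,
\begin{align*}
\Pr(|W|\ge t)\le 2e^{\lambda^2v/2-\lambda t}\prod_i\rho(\lambda b_i).
\end{align*}
\end{lemma}

\begin{proof}
We have $(2k+1)!\ge 6^kk!$, strictly for $k\ge2$. Hence, for $x\ne0$,
\begin{align*}
\E e^{x\tilde Z_1}=\sum_{k\ge0}\frac{3^kx^{2k}}{(2k+1)!}<\sum_{k\ge0}\frac{x^{2k}}{2^kk!}=e^{x^2/2}.
\end{align*}
By independence, $\E e^{\pm\lambda W}=e^{\lambda^2v/2}\prod_i\rho(\lambda b_i)$. Apply Markov's inequality to each tail.
\end{proof}

\section{Oversampled Modulo ADC}
\label{sec:over}

Fix $L>1$ and $\sigma^2>0$, and let $I=[-\pi/L,\pi/L]$. An input is \emph{admissible} if its variance is at most $\sigma^2$ and its spectral measure is supported in $I$. Define
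\begin{align*}
s&=12\alpha^2L\sigma^2, & c&=\ln(1+s),\\
G&=(1+s)^{1/L}=e^{c/L}, & w&=1+s\one_I=e^{c\one_I}.
\end{align*}
Let $m$ denote the measure $d\omega/2\pi$ on $[-\pi,\pi)$. Under an integral, functions of $z$ are evaluated at $z=e^{j\omega}$.

For an admissible input, the spectral measure of $\{U_n\}$ is $\nu=m+\mu$, where $\mu$ is supported in $I$ and $\mu(I)\le s/L$. Thus $\E E_n^2=\int|A|^2d\nu$, and
\begin{align}
\int\frac{d\nu}{w}\le\left(1-\frac1L\right)+\frac{1/L+s/L}{1+s}=1.
\label{eq:class}
\end{align}
An upper bound on $|A|^2w$ is therefore an upper bound on $\E E_n^2$ for all admissible inputs at once.

\subsection{Design of the Filters}

Given $\epsilon>0$, choose a low-pass filter $\chi(\omega)=\sum_{|k|\le d}\chi_ke^{jk\omega}$, with real taps $\chi_k=\chi_{-k}$, such that
\begin{align}
\one_I\le\chi\le1+\epsilon,\qquad \chi_0=\int\chi\,dm\le\frac1L+\epsilon.
\label{eq:lpf}
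\end{align}
To obtain one, take an even continuous trapezoid $\tau$ with $\one_I\le\tau\le1$ and $\int\tau\,dm\le1/L+\epsilon/2$. By Weierstrass' theorem, some cosine polynomial is uniformly within $\epsilon/4$ of $\tau+\epsilon/4$, and it satisfies~\eqref{eq:lpf}. Both stages of the decoder are built from $\chi$.

\textbf{\textit{Unwrapping}}: Run the algorithm of Section~\ref{sec:prelim} with
\begin{align}
A(z)=\left(1-\frac{q(z)}{M}\right)^{M},\qquad q(z)=c\sum_{k=1}^d\chi_kz^k,
\label{eq:filter}
\end{align}
where $M$ is a positive integer with $M\ge\max_{|z|=1}|q(z)|^2/\epsilon$. As $q(0)=0$, this is an error filter.

\textbf{\textit{Final post-processing}}: With $\gamma=s/(1+s)$, output
\begin{align}
\hat X_n=\frac{\gamma}{\sqrt{12}\,\alpha}\sum_{|k|\le d}\chi_k\hat U_{n-k},\qquad d<n\le N-d.
\label{eq:smooth}
\end{align}

\begin{proposition}
\label{prop:filter}
With the filter~\eqref{eq:filter}, every admissible input satisfies
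\begin{align}
\E E_n^2\le Ge^{(c+1)\epsilon}.
\label{eq:var}
\end{align}
\end{proposition}

\begin{proof}
On the unit circle, $2\operatorname{Re}q=c(\chi-\chi_0)$. By $1+x\le e^x$ and~\eqref{eq:lpf},
\begin{align*}
|A|^2&=\left(1-\frac{2\operatorname{Re}q}{M}+\frac{|q|^2}{M^2}\right)^{M}\\
&\le\exp\left\{c\chi_0-c\chi+|q|^2/M\right\}\\
&\le Ge^{(c+1)\epsilon}/w .
\end{align*}
Integrate against $\nu$ and use~\eqref{eq:class}.
\end{proof}

\subsection{Overload Probability and Distortion}

Define the backoff $\delta$ and the target overload probability $P$ by
\begin{align*}
R=\frac1{2L}\log(1+s)+\delta,\qquad P=2\exp\left\{-\frac32\,2^{2\delta}\right\}.
\end{align*}

\begin{theorem}
\label{thm:main}
There is an $\epsilon>0$, depending only on $L$, $s$ and $R$, such that the decoder~\eqref{eq:filter}--\eqref{eq:smooth} has the following properties for every admissible Gaussian input and every block length $N$. First,
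\begin{align}
\Pr(|E_n|\ge\Delta/2)\le P,\qquad \Pr(\mathcal C)\ge1-NP.
\label{eq:thmP}
\end{align}
Second, if $NP<1$ and $d<n\le N-d$, then
\begin{align}
\E\left[(X_n-\hat X_n)^2\,\middle|\,\mathcal C\right]\le\frac{\sigma^2}{1+s}\cdot\frac1{1-NP}.
\label{eq:thmD}
\end{align}
\end{theorem}

\begin{proof}
Set $\lambda=\Delta/(2G)$, so that $\lambda^2G/2=\frac32 2^{2\delta}$, and set $\eta=(1-\rho(\lambda))/2>0$. Apply Lemma~\ref{lem:tail} to $E_n$ with $t=\Delta/2=\lambda G$, keeping only the factor of the product that corresponds to $a_0=1$. By~\eqref{eq:var},
\begin{align}
\Pr(|E_n|\ge\Delta/2)&\le P\rho(\lambda)\exp\left\{\tfrac12\lambda^2G\,(e^{(c+1)\epsilon}-1)\right\}\nonumber\\
&\le(1-\eta)P
\label{eq:slack}
\end{align}
for all small $\epsilon$. With~\eqref{eq:union}, this gives $\Pr(\mathcal C)\ge1-(1-\eta)NP$ and proves~\eqref{eq:thmP}.

Let $X_n'$ be~\eqref{eq:smooth} computed from the true samples $U_{n-k}$. Its error is the sum of independent signal and noise terms, so~\eqref{eq:lpf} yields
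\begin{align}
12\alpha^2\,&\E(X_n-X_n')^2=\int(1-\gamma\chi)^2d\mu+\gamma^2\!\int\chi^2dm\nonumber\\
&\le\frac sL(1-\gamma+\epsilon)^2+\gamma^2(1+\epsilon)\left(\frac1L+\epsilon\right).
\label{eq:mse}
\end{align}
At $\epsilon=0$ the last line equals $s/(L(1+s))=12\alpha^2\sigma^2/(1+s)$. Hence $\E(X_n-X_n')^2\le(1+\eta P)\sigma^2/(1+s)$ for all small $\epsilon$. On $\mathcal C$ we have $\hat X_n=X_n'$, and therefore
\begin{align*}
\E\left[(X_n-\hat X_n)^2\,\middle|\,\mathcal C\right]\le\frac{\sigma^2}{1+s}\cdot\frac{1+\eta P}{1-(1-\eta)NP}.
\end{align*}
This implies~\eqref{eq:thmD}, because $(1+\eta P)(1-NP)\le1-(1-\eta)NP$. Both smallness conditions on $\epsilon$ involve only $L$, $s$ and $R$.
\end{proof}

With $D=\sigma^2/(1+s)$, the rate in Theorem~\ref{thm:main} is exactly~\eqref{eq:main}. The benchmark is the same as in~\cite{othsw}: the Gaussian process with PSD $L\sigma^2\one_I$ is admissible, and its rate-distortion function is $\frac1{2L}\log(\sigma^2/D)$ for $0<D\le\sigma^2$~\cite{berger}. No code of smaller rate attains MSE $D$ on the whole class. Thus, when $NP\ll1$ and overloaded blocks are set aside, the converter is within $\delta$ bits per sample of the minimax limit.

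\begin{remark}
The shape of $I$ was used only to find $\tau$. Theorem~\ref{thm:main} holds unchanged for any known closed symmetric frequency set $I$ with $m(I)=1/L$, such as a union of bands. One takes $\tau(\omega)=\max\{0,1-\kappa\operatorname{dist}(\omega,I)\}$ with $\kappa$ large.
\end{remark}

\section{The Flat-Spectrum Predictor}
\label{sec:flat}

Let $I=[-\pi/L,\pi/L]$ again. For the flat PSD $L\sigma^2\one_I$ we have $d\nu=w\,dm$. The $p$-tap predictor of~\cite{othsw} therefore corresponds to the error filter $A_p$ that minimizes $\int|A|^2w\,dm$ among those of degree at most $p$. The next statement is~\cite[Prop.~4]{othsw}, with the limit identified.

\begin{proposition}
\label{prop:flat}
For every admissible input that has a PSD, Gaussian or not,
\begin{align*}
\lim_{p\to\infty}\int|A_p|^2d\nu=G\int\frac{d\nu}{w}\le(1+s)^{1/L}.
\end{align*}
\end{proposition}

\begin{proof}
Let $\theta=\pi/L$ and $\beta=c/2\pi$. Using principal branches, define
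\begin{align*}
F(z)=(1-e^{j\theta}z)^{-j\beta}(1-e^{-j\theta}z)^{j\beta}=\sum_{k\ge0}f_kz^k.
\end{align*}
The coefficients are real and $f_0=1$. Both $F$ and $1/F$ are analytic and bounded by $1+s$ in the plane cut along the rays $\{re^{\pm j\theta}:r\ge1\}$. Pushing the contour in Cauchy's formula onto the four sides of the cuts gives, for $k\ge1$,
\begin{align}
|f_k|\le\frac{4(1+s)}{2\pi}\int_1^\infty\frac{dr}{r^{k+1}}\le\frac{1+s}{k}.
\label{eq:decay}
\end{align}

Since $\arg(1-e^{jt})=(t-\pi)/2$ for $0<t<2\pi$, we find that $|F|^2=G/w$ on the unit circle, except at $e^{\pm j\theta}$. For any error filter $A$, the function $A/F$ is bounded and analytic in the disc and equals $1$ at the origin, so its mean on the circle is $1$. Consequently,
\begin{align*}
\int|A-F|^2w\,dm=G\!\int\left|\frac AF-1\right|^2\!dm=\int|A|^2w\,dm-G.
\end{align*}
Thus $A_p$ is the error filter of degree at most $p$ that is nearest to $F$ in $L^2(w\,dm)$.

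Compare it with the Fej\'er mean $Q_p=\sum_{k=0}^p(1-\frac k{p+1})f_kz^k$. This is an error filter, and it is an average of rotations of $F$, so $|Q_p|\le1+s$ on the circle. Write $\|\cdot\|$ for the norm of $L^2(m)$. By~\eqref{eq:decay},
\begin{align*}
\|Q_p-F\|^2=\sum_{k\ge1}\min\left\{1,\frac k{p+1}\right\}^2f_k^2=O(1/p).
\end{align*}
As $1\le w\le1+s$, it follows that $\|A_p-F\|^2=O(1/p)$ too. Applying Cauchy--Schwarz to the $p+1$ coefficients of $A_p-Q_p$ gives
\begin{align*}
\max_{|z|=1}|A_p-Q_p|\le\sqrt{p+1}\,\|A_p-Q_p\|=O(1).
\end{align*}
Hence the $A_p$ are uniformly bounded on the circle and converge to $F$ in measure. Since $\nu$ has a density, bounded convergence gives $\int|A_p|^2d\nu\to\int|F|^2d\nu=G\int d\nu/w$. This is at most $G$ by~\eqref{eq:class}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses the error filter only through~\eqref{eq:var}. By Proposition~\ref{prop:flat}, its conclusions also hold with $A_p$ in place of~\eqref{eq:filter}, for each admissible Gaussian input with a PSD and all sufficiently large $p$. Here the required $p$ may depend on the PSD. The ideal smoother $\gamma\one_I$ of~\cite{othsw} is the case $\epsilon=0$ of the computation~\eqref{eq:mse}.
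\end{remark}

\begin{remark}
Any proof of Proposition~\ref{prop:flat} must account for the uniform bound on $A_p$. Indeed, by the Banach--Steinhaus theorem on the even functions in $L^1(I)$, the proposition implies $\sup_p\max_I|A_p|<\infty$. Uniform bounds of this kind can fail for weights that are merely bounded above and below~\cite{denisov}. The filter~\eqref{eq:filter} avoids this issue altogether.
\end{remark}

\section{Modulo ADCs for Jointly Stationary Processes}
\label{sec:vector}

Let $\{\bX_n\}$ be a zero-mean stationary Gaussian process in $\mathbb{R}^K$ with known covariances. Each coordinate has its own converter, and the noises are independent. Define $\bU_n$ coordinatewise as before. Let $\bE_n$ be the error of the least-squares linear predictor of $\bU_n$ from its $p\ge0$ previous values, and let $\bm\Gamma_p$ be its covariance. For a nonsingular integer matrix $\bB$ with rows $\bb_k^T$, put
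\begin{align*}
R_{\bB}=\frac12\log\max_k\bb_k^T\bm\Gamma_p\bb_k.
\end{align*}

Given the correct past, the decoder subtracts the prediction from $\sqrt{12}\,(\mathbf Y_n+\frac12)$, multiplies by $\bB$, and reduces each coordinate into $[-\Delta/2,\Delta/2)$. It then multiplies by $\bB^{-1}$ and adds the prediction back to obtain $\hat\bU_n$. Its output is $\hat\bX_n=\hat\bU_n/(\sqrt{12}\,\alpha)$.

\begin{proposition}
\label{prop:vector}
The probability $P_e=\Pr(\hat\bU_n\ne\bU_n)$ satisfies
\begin{align*}
P_e\le2K\exp\left\{-\frac32\,2^{2(R-R_{\bB})}\right\}.
\end{align*}
If $P_e<1$, the MSE of each coordinate of $\hat\bX_n$, conditioned on $\hat\bU_n=\bU_n$, is at most $1/(12\alpha^2(1-P_e))$.
\end{proposition}

\begin{proof}
Integer matrices preserve congruence modulo $\Delta$. The decoder therefore reduces a vector congruent to $\bB\bE_n$, and succeeds if $|\bb_k^T\bE_n|<\Delta/2$ for all $k$. Apply Lemma~\ref{lem:tail} to each $\bb_k^T\bE_n$ with $t=\Delta/2$ and $\lambda=t/v$, and sum over $k$. On success, each coordinate error equals a noise variable of second moment $1/(12\alpha^2)$. Conditioning increases this moment by a factor of at most $1/(1-P_e)$.
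\end{proof}

This is~\cite[Prop.~5]{othsw}. The case $K=1$, $\bB=1$ is Proposition~1 there, and the case $p=0$ is Proposition~3.

Now put $D=1/(12\alpha^2)$. Let $\bm\Sigma^*$ be the limit, as $p\to\infty$, of the error covariance for predicting $\bX_n$ from its $p$ noiseless previous values. Assume that $\bm\Sigma^*$ is nonsingular, which means that the differential entropy rate is finite. Shannon's lower bound on the rate per coordinate is then $R_{\mathrm{SLB}}(D)=\frac12\log(|\bm\Sigma^*|^{1/K}/D)$.

\begin{proposition}
\label{prop:slb}
For nonsingular $\bm\Sigma^*$ and every $\bB$ as above,
\begin{align*}
\lim_{D\to0}\lim_{p\to\infty}\left(R_{\bB}-R_{\mathrm{SLB}}(D)\right)=\frac12\log\frac{\max_k\bb_k^T\bm\Sigma^*\bb_k}{|\bm\Sigma^*|^{1/K}}.
\end{align*}
The same holds if $R_{\bB}$ and the right-hand side are both minimized over $\bB$. For $K=1$ and $\bB=1$ the limit is zero.
\end{proposition}

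\begin{proof}
For any $\bb\in\mathbb{R}^K$, the quantity $D\,\bb^T\bm\Gamma_p\bb$ is the minimum over $\bh_1,\ldots,\bh_p\in\mathbb{R}^K$ of
\begin{align*}
\E\Big(\bb^T\bX_n-\sum_{i=1}^p\bh_i^T\bX_{n-i}\Big)^2+D\Big(\|\bb\|^2+\sum_{i=1}^p\|\bh_i\|^2\Big).
\end{align*}
This minimum does not increase when $p$ grows or $D$ decreases. Its iterated limit is thus the infimum over $p$, $D$ and the $\bh_i$ jointly. Taking the infimum over $D$ first shows that it equals $\bb^T\bm\Sigma^*\bb$. By polarization, $D\bm\Gamma_p\to\bm\Sigma^*$ in the iterated limit. Since $\bm\Sigma^*$ is positive definite, the ratio of the two quadratic forms tends to $1$ uniformly over $\bb\ne\mathbf0$, which gives all the claims.
\end{proof}

This recovers~\cite[Props.~2 and~6]{othsw}.

\section{Conclusions and Outlook}
\label{sec:conc}

In the dithered Gaussian model, the universal guarantee for oversampled modulo ADCs follows from two inequalities. The first, $\int d\nu/w\le1$, holds for every admissible input. The second, $|A|^2w\le Ge^{(c+1)\epsilon}$, holds for a cascade of identical finite sections. The original least-squares predictor attains the same variance bound in the limit, for each fixed PSD.

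We have made no attempt to keep the filter short. Since the initialization requires as many unfolded samples as the predictor has taps, it would be useful to determine the smallest order that achieves a given excess rate over the whole class.

\end{document}
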